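\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{A Dimension Threshold for the Sufficiency of the\\ Ergodic Stochastic Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask when the stochastic maximum principle for a long-run average payoff implies optimality without any concavity. The state is a non-degenerate, weakly dissipative diffusion with time-periodic coefficients, controlled through its drift. A feedback extremal is a solution of the maximum principle whose control and adjoint process are functions of time and state, the adjoint having Sobolev regularity and polynomial growth. We prove that in dimensions one and two every feedback extremal is optimal. In every higher dimension this fails, for all large periods and an open set of smooth rewards, already for an Ornstein--Uhlenbeck process with quadratic control cost. In that model, extremals which may depend on the past are always optimal in dimension one, but not in dimension two. The threshold comes from the curl of the adjoint, which solves the induction equation of dynamo theory.
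\end{abstract}

\section{Introduction}
Consider the problem of maximizing
\begin{align}\label{payoff}
J(x,u)=\limsup_{T\to\infty}\frac1T E\int_0^T f(t,X_t,u_t)\,dt
\end{align}
for the system
\begin{align}\label{state}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=x\in\R^d,
\end{align}
whose coefficients have period $\tau$ in time. Put $H(t,x,v,p,q)=f+p\cdot b+\tr(q'\sigma)$. The maximum principle asks for adapted processes $(p,q)$ such that
\begin{align}\label{MP}
\begin{cases}
dp_t=-\nabla_xH(t,X_t,u_t,p_t,q_t)\,dt+q_t\,dB_t,\qquad t\ge0,\\
H(t,X_t,u_t,p_t,q_t)=\max_{v\in U}H(t,X_t,v,p_t,q_t).
\end{cases}
\end{align}
There is no terminal condition, and a bound on $p$ takes its place. We call the solutions of \eqref{MP} extremals. This article is about whether an extremal has to be optimal.

Ergodic control is usually treated through the Hamilton--Jacobi--Bellman (HJB) equation, see Arapostathis--Borkar--Ghosh \cite{ABG}, or through ergodic backward equations, see Fuhrman--Hu--Tessitore \cite{FHT} and Debussche--Hu--Tessitore \cite{DHT}. Ma--Zhao \cite{MZ} recently studied periodic feedback controls under a weakly dissipative condition, under which the laws of the state converge although its paths need not approach each other. They close by proposing the study of the maximum principle in that setting.

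The closest earlier work is Orrieri--Tessitore--Veverka \cite{OTV}. For globally dissipative systems they prove an ergodic maximum principle, and show that it is sufficient when the Hamiltonian is concave in state and control (in our sign convention). A version for affine dynamics with time-dependent data is given in \cite[Appendix A]{MFG}. Concavity is also the classical hypothesis on a finite horizon, see Yong--Zhou \cite{YZ}. It excludes, for instance, a reward with two separate peaks.

There are two reasons to hope that noise can replace concavity. First, in the martingale approach of Davis--Varaiya \cite{DV}, maximizing a Hamiltonian is both necessary and sufficient. The adjoint variable there, however, is built from the payoff itself and is not defined by \eqref{MP}. Second, on a finite horizon, non-degenerate forward-backward systems with Lipschitz coefficients are uniquely solvable under the conditions of Delarue \cite{De}, so there is then only one extremal. That argument starts from the terminal condition, which \eqref{MP} lacks. We show that on an infinite horizon the answer depends on the dimension. Our results are as follows.

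(1) Suppose that the system is non-degenerate and weakly dissipative (Assumption \ref{ass}) and that $d\le2$. Then every feedback extremal (Definition \ref{def}) is optimal among all adapted controls, and its regret is bounded uniformly in the horizon (Theorem \ref{plane}). No concavity is assumed, in the state or in the control, and $U$ is any compact set. The conclusion extends to Lipschitz feedbacks acting also on the diffusion, if $U$ is convex, $b$ and $\sigma\sigma'$ are affine in the control, and $f$ is concave in the control alone (Theorem \ref{vol}).

(2) Under Assumption \ref{ass}, in every dimension, a periodic feedback is optimal if and only if it is part of a feedback extremal for which $q\sigma^{-1}$ is symmetric (Theorem \ref{sym}). This uses standard arguments, and it identifies what \eqref{MP} leaves out.

(3) Neither the restriction to $d\le2$ nor the restriction to feedbacks can be removed. Take $dX=(u-X)dt+dB$ and $f=g(t,x)-\frac12|u|^2$, with $g$ smooth, periodic in time and compactly supported in space. For this globally dissipative model, Theorems \ref{plane}, \ref{line}, \ref{space} and \ref{past} give
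\begin{center}
\begin{tabular}{l|ccc}
 &$d=1$&$d=2$&$d\ge3$\\\hline
feedback extremals are always optimal&yes&yes&no\\
all extremals are always optimal&yes&no&no
\end{tabular}
\end{center}
For $d\ge3$ and every large period, the failure occurs on a non-empty open set of rewards $g$, and the non-optimal extremal is a smooth, Lipschitz, periodic feedback.

The proofs rest on the observation that, when $p_t=P(t,X_t)$, the curl of $P$ evolves in reversed time like a magnetic field in a conducting fluid. Several ideas are accordingly borrowed from dynamo theory. The planar result is a weighted version of the anti-dynamo theorem of Zeldovich \cite{Ze}, see also Arnold--Khesin \cite[Chapter V]{AK}. The construction for $d\ge3$ combines the $\alpha$-effect of small helical motions, see Roberts \cite{Ro}, with the alternation of fast stirring and long rest due to Backus \cite{Ba}. Two further steps are needed here. The stirring has to be done by an optimal drift, which is a gradient. The resulting linear instability then has to be turned into a second solution of a nonlinear equation.

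Section \ref{prelim} fixes the setting. Section \ref{secsym} treats symmetric extremals, and Section \ref{seclow} proves sufficiency for $d\le2$. Section \ref{secmodel} introduces the model problem, and Section \ref{secbad} constructs its non-optimal extremals.

\section{Preliminaries}\label{prelim}
Let $U\subset\R^k$ be compact and non-empty, and let $B$ be a $d$-dimensional Brownian motion on a filtered probability space. A prime denotes transposition, repeated indices are summed, and $DP$ is the matrix with entries $(DP)_{jl}=\partial_lP_j$.

\begin{assumption}\label{ass}
1) The maps $b,\sigma,f$ are continuous and $\tau$-periodic in $t$, and their first derivatives in $x$ are bounded and continuous.\\
2) There are $L,\lambda>0$ such that $2\langle x,b(t,x,v)\rangle\le L-\lambda|x|^2$ for all $(t,x,v)$.\\
3) The matrix $a=\sigma\sigma'$ satisfies $\underline\sigma I\le a\le\overline\sigma I$ for some $0<\underline\sigma\le\overline\sigma$.
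\end{assumption}

A control is a progressively measurable process with values in $U$. It is optimal from $x$ if it maximizes $J(x,\cdot)$ among all controls. It\^o's formula gives, uniformly over controls,
\begin{align}\label{moment}
\sup_{t\ge0}E|X_t|^m\le C_m(1+|x|^m),\qquad m\ge1.
\end{align}
A feedback is a Borel map $u:[0,\infty)\times\R^d\to U$. It is optimal if $u(t,X_t)$ is optimal from every $x$.

Fix $r>d+2$. Let $\mathcal W$ be the space of functions on $[0,\infty)\times\R^d$ which are locally in $L^r$ together with one time derivative and two space derivatives. These functions and their spatial gradients are continuous. We use the following classical facts.

\begin{itemize}
\item[(F1)] Under any feedback, \eqref{state} has a unique strong solution, which is Markov (\cite{Ve} and localization). Its transition probabilities over one period dominate a positive multiple of Lebesgue measure on any given ball, uniformly over initial points in that ball \cite{Ar}.
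\item[(F2)] A controlled process spends zero time in any Lebesgue-null subset of space-time, and It\^o's formula holds for functions in $\mathcal W$ \cite[Chapter 2]{Kr1}.
\item[(F3)] Consider a linear system with principal part $\partial_t+\frac12a_{jl}\partial_j\partial_l$ and bounded lower order coefficients. The $L^r$ norms of $\partial_tv$, $Dv$ and $D^2v$ on $[0,\frac14)\times\{|x|<\frac12\}$ are bounded by a constant times those of the solution $v$ and of the right-hand side on $[0,1)\times\{|x|<1\}$. The scalar case is in \cite{Kr2}, and lower order coupling is absorbed by interpolation.
\end{itemize}

\begin{definition}\label{def}
1) An extremal is a solution $(X,u,p,q)$ of \eqref{state} and \eqref{MP}, the maximum condition holding $dt\otimes d\mathbb P$-a.e., with $\sup_tE|p_t|^2<\infty$ and $E\int_0^T|q_t|^2dt<\infty$ for all $T$.

2) A feedback extremal is a pair $(u,P)$ consisting of a feedback $u$ and a vector field $P\in\mathcal W$, with $|P(t,x)|\le C(1+|x|^m)$ for some $C,m$, such that almost everywhere
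\begin{align}
&\mathcal A_i:=\partial_tP_i+b_j\partial_jP_i+\tfrac12a_{jl}\partial_j\partial_lP_i+\partial_if+P_j\partial_ib_j+\sigma_{lk}\,\partial_i\sigma_{jk}\,\partial_lP_j=0,\label{adj}\\
&u(t,x)\ \text{ maximizes }\ v\mapsto f(t,x,v)+P(t,x)\cdot b(t,x,v)\ \text{ over }U.\label{max}
\end{align}
In \eqref{adj} the coefficients are differentiated with the control held fixed, and are then evaluated at $u(t,x)$. The feedback extremal is symmetric if $DP$ is a symmetric matrix everywhere.
\end{definition}

A feedback extremal need not be periodic. Applying (F3) and the Sobolev embedding on cylinders of radius $(1+|x|)^{-1}$ gives
\begin{align}\label{grad}
|DP(t,x)|\le C(1+|x|^{m+1}).
\end{align}
By (F2), the processes $p_t=P(t,X_t)$ and $q_t=(DP\,\sigma)(t,X_t)$ then form an extremal from every initial point. Symmetry of $DP$ is symmetry of $q\sigma^{-1}$.

\section{Symmetric extremals}\label{secsym}
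For a vector field $P\in\mathcal W$, set
\begin{align*}
\omega_{ij}=\partial_iP_j-\partial_jP_i,\qquad S=\max_{v\in U}\{f+P\cdot b\}+\tfrac12\tr(aDP).
\end{align*}
The next identity measures the difference between the adjoint equation and the gradient of the HJB equation.

\begin{lemma}\label{identity}
If $P\in\mathcal W$ and the feedback $u$ satisfies \eqref{max} almost everywhere, then almost everywhere
\begin{align}\label{id}
\partial_tP_i+\partial_iS-\mathcal A_i=b_j\omega_{ij}+\tfrac12a_{jl}\partial_l\omega_{ij}+\tfrac12\sigma_{lk}\,\partial_i\sigma_{jk}\,\omega_{jl}.
\end{align}
\end{lemma}
\begin{proof}
The function $h=\max_v\{f+P\cdot b\}$ is locally Lipschitz in $x$. Take a point $(t,x)$ where it is differentiable in $x$ and \eqref{max} holds, and put $v=u(t,x)$. Then $h(t,\cdot)-f(t,\cdot,v)-P(t,\cdot)\cdot b(t,\cdot,v)$ has a minimum at $x$, so
\begin{align*}
\partial_ih=\partial_if+P_j\partial_ib_j+b_j\partial_iP_j.
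\end{align*}
The product rule gives
\begin{align*}
\partial_i\tr(aDP)=a_{jl}\partial_l\partial_iP_j+\sigma_{lk}\,\partial_i\sigma_{jk}\,(\partial_lP_j+\partial_jP_l).
\end{align*}
Subtracting the expression for $\mathcal A_i$ yields \eqref{id}.
\end{proof}

\begin{theorem}\label{sym}
Let Assumption \ref{ass} hold, with $d$ arbitrary.

1) If $(u,P)$ is a symmetric feedback extremal, then $u$ is optimal. Moreover, for every control $v$ and all $T$ and $x$,
\begin{align}\label{regret}
E\int_0^Tf(t,X^v_t,v_t)\,dt\le E\int_0^Tf(t,X^u_t,u(t,X^u_t))\,dt+C(1+|x|^{m+1}).
\end{align}

2) If a $\tau$-periodic feedback $u$ is optimal, then there is a $\tau$-periodic $P$ such that $(u,P)$ is a symmetric feedback extremal.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Fix $\varphi\in C_c^\infty(\R^d)$ with integral one. Write $P=\nabla w$, where $\int w(t,x)\varphi(x)dx=0$. Then $|w|\le C(1+|x|^{m+1})$. By \eqref{id}, the distribution $\partial_tw+S$ has zero spatial gradient. Testing against $\varphi$, we obtain
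\begin{align}\label{HJB}
\partial_tw+S=c(t),\qquad c(t)=\int S(t,x)\varphi(x)\,dx.
\end{align}
Since $S$ is continuous, $w\in C^{1,2}$. Put
\begin{align*}
\Gamma(t,x,v)=\max_{U}\{f+P\cdot b\}-f(t,x,v)-P(t,x)\cdot b(t,x,v)\ge0.
\end{align*}
For any control $v$, It\^o's formula gives
\begin{align}\label{verif}
E\int_0^Tf(t,X_t,v_t)\,dt=\int_0^Tc(t)\,dt-E\int_0^T\Gamma(t,X_t,v_t)\,dt+w(0,x)-Ew(T,X_T).
\end{align}
Under the feedback $u$, the term with $\Gamma$ vanishes by \eqref{max} and (F2). Now \eqref{regret} follows from \eqref{moment}.

\emph{Necessity.} We use Harris' theorem in the form of \cite{HM}. It states that if a Markov kernel $K$ satisfies $KV\le\theta V+C$ with $V\ge0$ and $\theta<1$, and has a common minorizing measure on each sublevel set of $V$, then $K^n$ converges geometrically to a unique invariant law in the supremum norm weighted by $1+V$.

By Assumption \ref{ass} and (F1), this applies to the closed loop sampled once per period, with $V=|x|^2$. Write $\bar f(t,x)=f(t,x,u(t,x))$. We obtain $\epsilon>0$ and a bounded periodic function $c$ such that
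\begin{align*}
|E\bar f(s,X_s^{t,x})-c(s)|\le Ce^{-\epsilon(s-t)}(1+|x|^2),\qquad s\ge t.
\end{align*}
Following the construction of the auxiliary function in \cite{MZ}, put
\begin{align*}
w(t,x)=\int_t^\infty\big(E\bar f(s,X_s^{t,x})-c(s)\big)\,ds.
\end{align*}
This function is periodic and of at most quadratic growth. It is the locally uniform limit of the corresponding finite horizon payoffs, which solve the backward Kolmogorov equation. By (F3), $w\in\mathcal W$, the field $P=\nabla w$ has polynomial growth, and
\begin{align*}
\partial_tw+\tfrac12\tr(aD^2w)+P\cdot b(t,x,u(t,x))+\bar f=c(t)\quad\text{a.e.}
\end{align*}

Define $\Gamma$ from $P$ as above, and choose a periodic feedback $u^*$ with $\Gamma(t,x,u^*(t,x))=0$ by measurable selection. By (F2), the payoff of $u^*$ up to time $T$ exceeds that of $u$ by
\begin{align*}
E\int_0^T\Gamma\big(t,X^{u^*}_t,u(t,X^{u^*}_t)\big)\,dt+O(1).
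\end{align*}
By \eqref{moment} and (F1), the laws of $X_t^{u^*}$, $t\ge\tau$, dominate a fixed positive multiple of Lebesgue measure on each ball. Optimality of $u$ therefore forces the periodic function $\Gamma(t,x,u(t,x))$ to vanish almost everywhere. This is \eqref{max}, and it gives $\partial_tw+S=c(t)$.

The function $\max_v\{f+p\cdot b\}$ is locally Lipschitz in $(x,p)$, and $a$ is Lipschitz in $x$. Applying (F3) to difference quotients of $w$, we get $P\in\mathcal W$. Finally $\partial_tP+\nabla S=0$ and $\omega=0$, so \eqref{id} gives \eqref{adj}.
\end{proof}

\section{Sufficiency in dimensions one and two}\label{seclow}
We now show that symmetry is automatic in the plane. We first prove an estimate for scalar equations in divergence form, valid in any dimension.

\begin{lemma}\label{growth}
Let $a$ be a Borel field of symmetric matrices, with $\underline\sigma I\le a\le\overline\sigma I$, which is Lipschitz in $x$ uniformly in $t$. Let $\beta$ be a Borel vector field with $|\beta|\le C(1+|x|)$ and $2\langle x,\beta\rangle\le L_1-\lambda_1|x|^2$, where $\lambda_1>0$. There are $\epsilon>0$ and a positive, exponentially decaying function $\chi(x)$, depending only on these bounds, with the following property. If $\omega$ is a continuous weak solution of
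\begin{align}\label{div}
\partial_t\omega+\dv\big(\tfrac12a\nabla\omega+\beta\omega\big)=0\quad\text{on }[s,t]\times\R^d,
\end{align}
with $\nabla\omega\in L^2_{loc}$ and polynomial growth in $x$, then
\begin{align*}
\int\chi\,|\omega(s,\cdot)|\,dx\le e^{-\epsilon(t-s)}\int\chi\,|\omega(t,\cdot)|\,dx.
\end{align*}
\end{lemma}
\begin{proof}
Put $\mathcal L\varphi=\frac12\dv(a\nabla\varphi)-\beta\cdot\nabla\varphi$.

\emph{Step 1.} We construct $\chi\in C^{1,1}$ with $\mathcal L\chi\le-\epsilon\chi$ almost everywhere. Let $R\ge1$, $z=(|x|-R)^+$, $n=x/|x|$ and $\chi_0=(1+z)e^{-z}$. Then $\mathcal L\chi_0=0$ for $|x|<R$, while for $|x|>R$
\begin{align*}
\mathcal L\chi_0=\tfrac12(an\cdot n)(z-1)e^{-z}-ze^{-z}\big(\tfrac12\dv(an)-\beta\cdot n\big).
\end{align*}
Here $\dv(an)$ is bounded, and $-\beta\cdot n\to+\infty$ as $|x|\to\infty$. For large $R$ it follows that, on $|x|>R$,
\begin{align*}
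\mathcal L\chi_0\le-(\tfrac12\underline\sigma+z)e^{-z}\le-c_0\chi_0,\qquad c_0=\min(1,\tfrac12\underline\sigma).
\end{align*}
Take $K$ so large that $\mathcal Le^{Kx_1}\ge e^{Kx_1}$ on $|x|\le R$, and take $\zeta\in C_c^\infty$ with $\zeta\ge0$ and $\zeta=1$ on that ball. Set $\chi=\chi_0-\delta\zeta e^{Kx_1}$. For small $\delta>0$ we have $\chi_0/2\le\chi\le\chi_0$, and $\mathcal L\chi\le-c_0\chi_0/2$ outside the ball. Inside the ball, $\mathcal L\chi\le-\delta e^{-KR}$. This proves the claim.

\emph{Step 2.} Let $j(y)=(y^2+\nu^2)^{1/2}$ and $0\le\varphi\in C_c^{1,1}$. Testing \eqref{div} against $\varphi j'(\omega)$ gives
\begin{align*}
\Big[\int\varphi j(\omega)\,dx\Big]_s^t=\iint\varphi j''(\omega)\nabla\omega\cdot\big(\tfrac12a\nabla\omega+\beta\omega\big)+\iint\big(\tfrac12a\nabla j(\omega)+\beta\omega j'(\omega)\big)\cdot\nabla\varphi.
\end{align*}
The first integrand is at least $-C\varphi|\beta|^2\omega^2j''(\omega)\ge-C\nu\varphi|\beta|^2$. Integrate the term containing $\nabla j(\omega)$ by parts and let $\nu\to0$. We get
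\begin{align*}
\Big[\int\varphi|\omega|\,dx\Big]_s^t\ge-\iint|\omega|\,\mathcal L\varphi.
\end{align*}
Since $\chi$ and its derivatives decay exponentially, a cut-off allows the choice $\varphi=\chi$. So the continuous function $M=\int\chi|\omega|dx$ satisfies $M(t_2)-M(t_1)\ge\epsilon\int_{t_1}^{t_2}M$ on every subinterval of $[s,t]$, and the lemma follows.
\end{proof}

\begin{theorem}\label{plane}
Let Assumption \ref{ass} hold and let $d\le2$. Then every feedback extremal is symmetric, is optimal, and satisfies \eqref{regret}. In particular, a $\tau$-periodic feedback is optimal if and only if it is part of a feedback extremal.
\end{theorem}
\begin{proof}
By Theorem \ref{sym} it is enough to prove symmetry, and there is nothing to prove for $d=1$. For $d=2$, put $\omega=\omega_{12}$ and $\gamma_i=\sigma_{2k}\partial_i\sigma_{1k}-\sigma_{1k}\partial_i\sigma_{2k}$. Then \eqref{id} reads
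\begin{align*}
\partial_tP_1+\partial_1S&=b_2\omega+\tfrac12a_{2l}\partial_l\omega+\tfrac12\gamma_1\omega,\\
\partial_tP_2+\partial_2S&=-b_1\omega-\tfrac12a_{1l}\partial_l\omega+\tfrac12\gamma_2\omega.
\end{align*}
Taking the curl in the sense of distributions removes $S$. It shows that $\omega$ solves \eqref{div} with
\begin{align*}
\beta(t,x)=b(t,x,u(t,x))+\tfrac12(-\gamma_2,\gamma_1).
\end{align*}
No regularity of $u$ is needed for this. The $\gamma_i$ are bounded, so $\beta$ satisfies the hypotheses of Lemma \ref{growth}. By \eqref{grad}, $\int\chi|\omega(t,\cdot)|dx$ is bounded in $t$. Letting $t\to\infty$ in Lemma \ref{growth} gives $\omega(s,\cdot)=0$ for every $s$.
\end{proof}

When the control enters the diffusion and $U$ is convex, the maximum principle is stated with a first order condition, as in \cite{OTV}. Our argument covers this case too, still with no concavity in $x$.

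\begin{theorem}\label{vol}
Let $d\le2$, let $U$ be convex, and let Assumption \ref{ass} hold with $\sigma=\sigma(t,x,v)$. Suppose that $b,\sigma,f$ are continuously differentiable in $(x,v)$, that $\partial_v\sigma$ is bounded, that $b$ and $a$ are affine in $v$, and that $f$ is concave in $v$. Let $u$ be a feedback which is Lipschitz in $x$ uniformly in $t$. Suppose that $P\in\mathcal W$ satisfies $|P|\le C(1+|x|^m)$ and \eqref{adj}, and that almost everywhere
\begin{align}\label{first}
\partial_vH(t,x,u,P,DP\,\sigma)\cdot(v-u)\le0\quad\text{for all }v\in U,
\end{align}
where $u=u(t,x)$ and $\sigma=\sigma(t,x,u)$. Then $u$ is optimal and \eqref{regret} holds.
\end{theorem}
\begin{proof}
Taking $v=u(t,y)$ in \eqref{first} with $y\to x$ shows that $\partial_vH\cdot\partial_iu=0$ almost everywhere. Hence \eqref{adj} remains true when the partial derivatives of $b,\sigma,f$ are replaced by the total derivatives of the closed loop coefficients $\bar b,\bar\sigma,\bar f$. The product rule then gives \eqref{id} for these coefficients, with $S=\bar f+P\cdot\bar b+\frac12\tr(\bar aDP)$. Since $\bar\sigma$ is bounded and Lipschitz in $x$, the bound \eqref{grad} and the proof of Theorem \ref{plane} apply. Thus $DP$ is symmetric.

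By symmetry, the derivative in \eqref{first} is the derivative at $v=u$ of $G(v)=f+P\cdot b+\frac12\tr(aDP)$. This function is concave in $v$, so $u$ maximizes it and $S=\max_UG$ almost everywhere. The first part of the proof of Theorem \ref{sym} now applies with $\Gamma=\max_UG-G$.
\end{proof}

\section{A model problem}\label{secmodel}
Let $\mathcal G_\tau$ be the space of smooth functions $g(t,x)$ which are $\tau$-periodic in $t$ and vanish for $x$ outside some ball. From now on,
\begin{align}\label{model}
dX_t=(u_t-X_t)\,dt+dB_t,\qquad f(t,x,v)=g(t,x)-\tfrac12|v|^2,\qquad g\in\mathcal G_\tau,
\end{align}
and $U$ is any closed ball about the origin whose radius exceeds $m_g=\sup|\nabla g|$. Assumption \ref{ass} holds. The adjoint equation is $dp=(p-\nabla g)dt+q\,dB$, and its only solution with bounded second moments is
\begin{align*}
p_t=E\Big[\int_t^\infty e^{t-s}\nabla g(s,X_s)\,ds\,\Big|\,\mathcal F_t\Big].
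\end{align*}
Thus $|p_t|\le m_g$, and the maximum condition says that $u_t=p_t$. Equation \eqref{adj} becomes the forced Burgers system
\begin{align}\label{burgers}
\partial_tP+\tfrac12\Delta P+((P-x)\cdot\nabla)P-P+\nabla g=0.
\end{align}

The controls are bounded, so Girsanov's theorem and the Cauchy--Schwarz inequality compare $X$ with the uncontrolled process. For a bounded set $K$, a ball $O$ and a compact interval $I_0\subset(0,\infty)$, they give $c>0$ such that, for every control,
\begin{align}\label{visit}
\mathbb P(X_t\in O\mid\mathcal F_s)\ge c\quad\text{on }\{X_s\in K\}\text{ whenever }t-s\in I_0.
\end{align}
Together with \eqref{moment}, this yields $\inf_{t\ge1}\mathbb P(X_t\in O)>0$.

For a continuous field $\eta$, put $\|\eta\|_\kappa=\sup_x(1+|x|)^\kappa|\eta(x)|$. Let $\X$ be the Banach space of continuous vector fields with $\|\eta\|_{1/2}<\infty$, and give $\mathcal G_\tau$ the norm $\sup_t\|\nabla g(t,\cdot)\|_{1/2}$. The linear part of \eqref{burgers} has the semigroup
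\begin{align*}
T_t\eta(x)=e^{-t}E\,\eta(e^{-t}x+\varsigma_tZ),\qquad\varsigma_t^2=\tfrac12(1-e^{-2t}),
\end{align*}
where $Z$ is a standard Gaussian vector. This formula gives, for $0\le\kappa\le1$,
\begin{align}\label{OU}
\|T_t\eta\|_\kappa\le Ce^{-(1-\kappa)t}\|\eta\|_\kappa,\qquad\|DT_t\eta\|_\kappa\le Ct^{-1/2}\|\eta\|_\kappa.
\end{align}
In particular, $I-\theta T_\tau$ is invertible on $\X$ for $0\le\theta\le1$.

\begin{lemma}\label{wp}
Let $\kappa\in\{0,\frac12\}$ and $\|\eta\|_\kappa<\infty$. Then \eqref{burgers} has a unique continuous solution on $[0,T]\times\R^d$ with $P(T,\cdot)=\eta$ and
\begin{align}\label{class}
\sup_{t<T}\big(\|P(t)\|_\kappa+\sqrt{T-t}\,\|DP(t)\|_\kappa\big)<\infty.
\end{align}
It is smooth for $t<T$, and $|P|\le\max(\|\eta\|_0,m_g)$. For $T=\tau$, the map $\mathcal N_g:\eta\mapsto P(0,\cdot)$ is of class $C^1$ on $\X$ and is Lipschitz in $(\eta,g)$ on bounded sets. The map $\mathcal N_g-T_\tau$ is compact.
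\end{lemma}
\begin{proof}
We solve
\begin{align}\label{mild}
P(t)=T_{T-t}\eta+\int_t^TT_{s-t}\big[(P\cdot\nabla)P+\nabla g\big](s)\,ds.
\end{align}
By \eqref{OU}, the bilinear term has norm $O(\sqrt h)$ in the norm \eqref{class} on an interval of length $h$. The contraction principle gives local existence, uniqueness and $C^1$ dependence on the data, and interior regularity gives smoothness. Along the diffusion with drift $P-x$, It\^o's formula yields
\begin{align}\label{FK}
P(t,x)=E\Big[e^{t-T}\eta(X_T^{t,x})+\int_t^Te^{t-s}\nabla g(s,X_s^{t,x})\,ds\Big],
\end{align}
which is the bound on $|P|$. Hence $\|(P\cdot\nabla)P\|_\kappa\le C\|DP\|_\kappa$. Gronwall's lemma with the kernel $(s-t)^{-1/2}$ now bounds \eqref{class} uniformly on bounded sets of data. So the solution is global and has the stated dependence on the data.

For $\kappa=\frac12$ and $\eta$ in a bounded set, $\|(P\cdot\nabla)P(s)\|_1\le C(\tau-s)^{-1/2}$. By \eqref{OU}, the contribution of this term to $P(0)$ is bounded in $\|\cdot\|_1$ together with its gradient. Such a set is relatively compact in $\X$, by the Arzel\`a--Ascoli theorem.
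\end{proof}

A fixed point of $\mathcal N_g$ gives a smooth $\tau$-periodic solution $P$ of \eqref{burgers}. Its gradient is bounded, by \eqref{class} with $T=2\tau$, and $|P|\le m_g$, by \eqref{FK} with $T\to\infty$. So $(P,P)$ is a feedback extremal. The fixed points are the zeros of
\begin{align*}
F_g=(I-T_\tau)^{-1}(I-\mathcal N_g)=I-(I-T_\tau)^{-1}(\mathcal N_g-T_\tau),
\end{align*}
which is a compact perturbation of the identity. We count them with the Leray--Schauder degree \cite[\S8]{Dei}. Besides additivity and homotopy invariance, we use the index formula. It says that a zero at which the derivative $I-A$ is invertible is isolated and has index $(-1)^n$, where $n$ is the total algebraic multiplicity of the eigenvalues of $A$ in $(1,\infty)$.

\begin{lemma}\label{degree}
For every $d$ and every $g\in\mathcal G_\tau$, the map $F_g$ has degree $1$ on all large balls of $\X$. At most one of its zeros gives an optimal feedback.
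\end{lemma}
\begin{proof}
Let $P$ come from a zero of $F_{\theta g}$, where $0\le\theta\le1$. Put $V=(R^2+|x|^2)^{-1/4}$. Then $-x\cdot\nabla V\le V/2$, $|\nabla V|\le V/R$ and $|\Delta V|\le CV/R^2$. Since $|P|\le m_g$, we can fix $R$, independently of $P$ and $\theta$, so that
\begin{align*}
\tfrac12\Delta V+(P-x)\cdot\nabla V\le\tfrac34V.
\end{align*}
Hence $EV(X_s^{t,x})\le e^{3(s-t)/4}V(x)$. As $|\nabla g|\le C_gV$, formula \eqref{FK} with $T\to\infty$ gives $|P|\le4C_gV$. The zeros are therefore bounded in $\X$, and the degree equals that of $F_0$. The only zero of $F_0$ is $0$, where its derivative is $I$. So the degree is $1$.

Suppose that two zeros give $P^1\ne P^2$, and that $P^1$ is optimal. By Theorem \ref{sym}, the feedback $P^1$ has a symmetric adjoint field. By \eqref{max}, $P^1$ is the projection of that field onto $U$. Since $P^1$ takes values in the interior of $U$, the two coincide. Thus \eqref{verif} holds with $\Gamma=\frac12|v-P^1(t,x)|^2$. The continuous periodic function $|P^2-P^1|$ is bounded below on some cylinder, so \eqref{visit} gives $J(x,P^2)<J(x,P^1)$.
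\end{proof}

Combined with Theorem \ref{plane}, this shows that $\mathcal N_g$ has exactly one fixed point when $d\le2$. On the line, it accounts for all extremals.

\begin{theorem}\label{line}
For the model \eqref{model} with $d=1$, every extremal is optimal.
\end{theorem}
\begin{proof}
Let $(X,u,p,q)$ be an extremal. Let $P^\pm$ solve \eqref{burgers} on $[0,T]$ with the constant terminal values $\pm m_g$. Since $u=p$, the process $Y_t=P^+(t,X_t)-p_t$ has drift $(1-\partial_xP^+(t,X_t))Y_t$. By \eqref{class}, the product of $Y_t$ and $\exp(-\int_0^t(1-\partial_xP^+)ds)$ is a bounded martingale. Its terminal value is non-negative, so $p_t\le P^+(t,X_t)$. In the same way, $p_t\ge P^-(t,X_t)$.

Let $P$ be the periodic solution given by Lemma \ref{degree}. The same argument, started from an arbitrary point, gives $P^-\le P\le P^+$. Therefore $|p_t-P(t,X_t)|\le\omega(t,X_t)$, where $\omega=P^+-P^-$. This difference solves \eqref{div} with $a=1$ and $\beta=\frac12(P^++P^-)-x$, and $|P^\pm|\le m_g$. By Lemma \ref{growth}, $\omega(t,\cdot)\to0$ in $L^1(\chi\,dx)$ as $T\to\infty$.

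For $t>0$ the law of $X_t$ is absolutely continuous, by Girsanov's theorem. Hence $u_t=p_t=P(t,X_t)$ almost surely, and Theorem \ref{plane} applies.
\end{proof}

\section{Non-optimal extremals}\label{secbad}
We prescribe the optimal feedback first and derive the reward from it. Let $w\in\mathcal G_\tau$ vanish for $t$ near $\tau\mathbb Z$, and put
\begin{align*}
g_w=-\big(\partial_tw+\tfrac12\Delta w-x\cdot\nabla w+\tfrac12|\nabla w|^2\big)\in\mathcal G_\tau.
\end{align*}
For this reward, $\nabla w$ solves \eqref{burgers}, so $\mathcal N_{g_w}(0)=0$. It\^o's formula gives, for every control,
\begin{align}\label{loss}
J(x,u)=-\liminf_{T\to\infty}\frac1{2T}E\int_0^T|u_t-\nabla w(t,X_t)|^2dt.
\end{align}
Thus the feedback $\nabla w$ is optimal and the optimal value is $0$.

Let $Q_w$ be the derivative of $\mathcal N_{g_w}$ at $0$. The linearization of \eqref{burgers} at $\nabla w$ is
\begin{align*}
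\partial_t\eta+\tfrac12\Delta\eta+((\nabla w-x)\cdot\nabla)\eta+(D^2w-I)\eta=0.
\end{align*}
Since $D^2w$ is symmetric, the Feynman--Kac formula gives
\begin{align}\label{Q}
Q_w\eta(x)=E\big[(D_xX_\tau)'\,\eta(X_\tau)\big],\qquad dX=(\nabla w(t,X)-X)\,dt+dB,\quad X_0=x.
\end{align}

For a map $\Phi$ of $\R^d$, write $\Phi^*\eta=(D\Phi)'\,\eta\circ\Phi$. The next lemma says that an optimal drift, although it is a gradient, can imitate any stirring.

\begin{lemma}\label{stir}
Let $\tau>1$, and let $\Phi$ be joined to the identity by a smooth path of diffeomorphisms, all equal to the identity outside one compact set. For every $\epsilon>0$ there is $w\in\mathcal G_\tau$, vanishing for $t$ near $\tau\mathbb Z$, such that
\begin{align*}
\|Q_w-T_1\Phi^*T_{\tau-1}\|_{\X\to\X}<\epsilon.
\end{align*}
\end{lemma}
\begin{proof}
Let $O=\{|x|<R\}$ contain the compact set.

\emph{Step 1.} Let $\mathcal D$ be the $C^1$ closure of the set of finite compositions of flows of fields $\nabla\varphi$, with $\varphi\in C_c^\infty(O)$. We show that $\Phi\in\mathcal D$.

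The flow of a sum, or of a bracket, of two smooth fields is a locally uniform limit of compositions of their flows, by the Lie--Trotter and commutator formulas \cite[Chapter 4]{AMR}. Applying these formulas to the lifted fields $(\xi(x),D\xi(x)y)$ on $\R^{2d}$ shows that the convergence holds in $C^1$. So the fields in $C_c^\infty(O)$ whose flows lie in $\mathcal D$ form a Lie algebra. It contains the gradients, and hence also
\begin{align*}
D^2\psi\,\nabla\varphi=\tfrac12[\nabla\varphi,\nabla\psi]+\tfrac12\nabla(\nabla\varphi\cdot\nabla\psi).
\end{align*}

Fix $j$ and $h\in C_c^\infty(O)$, and let $e_j$ be the $j$th coordinate vector. Taking $\varphi=x_jh$, and $\psi=x_j^2/2$ near the support of $h$, gives the field $\partial_j(x_jh)e_j$, with no summation. Taking $\varphi=h$, and $\psi=x_j^3/6$ near that support, gives $x_j(\partial_jh)e_j$. Their difference is $he_j$. The Lie algebra therefore contains every field in $C_c^\infty(O)$. Finally, $\Phi$ is the time-one map of a time-dependent field of this kind. Freezing that field on short time intervals shows that $\Phi\in\mathcal D$.

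\emph{Step 2.} If $\Psi$ is the identity outside $O$ and is close to $\Phi$ in $C^1$, then
\begin{align*}
\|\Psi^*\eta-\Phi^*\eta\|_{1/2}\le C\|\Psi-\Phi\|_{C^1}\|\eta\|_{C_b^1}.
\end{align*}
Since $T_{\tau-1}$ maps $\X$ boundedly into $C^1_b$, Step 1 allows us to assume that $\Phi$ is a finite composition of gradient flows. It is then the time-one map of $\nabla\varphi(s,x)$ for some $\varphi\in C_c^\infty((0,1)\times O)$.

For small $\delta$, put $w(t,x)=\delta^{-1}\varphi((t-1)/\delta,x)$ on $[0,\tau]$, and extend periodically. Then $Q_w=T_1S_\delta T_{\tau-1-\delta}$, where $S_\delta$ is given by \eqref{Q} on the interval $[1,1+\delta]$. It is enough to show that
\begin{align}\label{fast}
\|S_\delta\eta-\Phi^*T_\delta\eta\|_{1/2}\le o(1)\,\|\eta\|_{C_b^1}\quad\text{as }\delta\to0.
\end{align}

After rescaling this interval to $[0,1]$, the state solves $dY=(\nabla\varphi(s,Y)-\delta Y)ds+\sqrt\delta\,dW$ with $Y_0=x$, for a Brownian motion $W$. The derivative $D_xY_1$ is bounded by a constant. For $|x|\le4R$, Gronwall's lemma gives $Y_1\to\Phi(x)$ and $D_xY_1\to D\Phi(x)$ in $L^1$, uniformly in $x$. On this ball, both terms in \eqref{fast} are therefore within $o(1)\|\eta\|_{C_b^1}$ of $\Phi^*\eta$.

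For $|x|>4R$, the process and its derivative coincide with the uncontrolled ones unless the path enters $O$. By Doob's inequality, this has probability at most $C\delta|x|^{-2}$. The difference in \eqref{fast} at such a point is thus at most $C\delta|x|^{-2}\|\eta\|_0$. This proves \eqref{fast}.
\end{proof}

In three dimensions, stirring can amplify the curl. The following lemma produces an optimal drift whose linearization is close to an explicit operator with one unstable direction.

\begin{lemma}\label{dynamo}
Let $d\ge3$. There is an operator $\mathcal R$ of rank two on $\X$, with eigenvalues $2$ and $-2$, which has the following property. For every $\epsilon>0$ and every sufficiently large $\tau$, there is $w\in\mathcal G_\tau$, vanishing for $t$ near $\tau\mathbb Z$, such that $\|Q_w-\mathcal R\|_{\X\to\X}<\epsilon$.
\end{lemma}
\begin{proof}
Write $\omega_{ij}(\eta)=\partial_i\eta_j-\partial_j\eta_i$.

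\emph{Step 1. The operator $\mathcal R$.} Let $\mu$ be the Gaussian law $N(0,I/2)$, and put
\begin{align*}
\ell_{ij}(\eta)=2\int\big(y_i\eta_j(y)-y_j\eta_i(y)\big)\,\mu(dy).
\end{align*}
The Ornstein--Uhlenbeck semigroup is symmetric in $L^2(\mu)$ and multiplies $y_i$ by $e^{-t}$. Hence $\ell_{ij}\circ T_t=e^{-2t}\ell_{ij}$. Choose $\alpha_1\in C_c^\infty(\{x_2>0\})$ and $\alpha_2\in C_c^\infty(\{x_2<0\})$ such that
\begin{align*}
\int y_2\,\alpha_1^2\,d\mu=-\int y_2\,\alpha_2^2\,d\mu=2e^2.
\end{align*}
Set $\vartheta_1=\frac12T_1(\alpha_1^2e_3)$, $\vartheta_2=\frac12T_1(\alpha_2^2e_1)$ and
\begin{align*}
\mathcal R\eta=\ell_{12}(\eta)\,\vartheta_1+\ell_{23}(\eta)\,\vartheta_2.
\end{align*}
Then $\ell_{12}(\vartheta_1)=\ell_{23}(\vartheta_2)=0$ and $\ell_{23}(\vartheta_1)=\ell_{12}(\vartheta_2)=2$. So $\mathcal R\vartheta_1=2\vartheta_2$ and $\mathcal R\vartheta_2=2\vartheta_1$.

\emph{Step 2. A long rest.} Put $s=\tau-1$ and
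\begin{align*}
A_s\eta=\eta+\tfrac12e^{2s}\big(\alpha_1^2\,\omega_{12}(\eta)\,e_3+\alpha_2^2\,\omega_{23}(\eta)\,e_1\big).
\end{align*}
Differentiating the Gaussian kernel gives
\begin{align*}
e^{2s}\partial_i(T_s\eta)_j(x)=\varsigma_s^{-1}E\big[Z_i\,\eta_j(e^{-s}x+\varsigma_sZ)\big]\longrightarrow2\int y_i\eta_j(y)\,\mu(dy)\quad\text{as }s\to\infty.
\end{align*}
The kernels converge in $L^1$, so the limit is uniform for $\|\eta\|_0\le1$ and $x$ in a compact set. Thus $e^{2s}\omega_{ij}(T_s\eta)\to\ell_{ij}(\eta)$ uniformly on the supports of $\alpha_1$ and $\alpha_2$. Also $T_{1+s}\to0$ in operator norm, by \eqref{OU}. It follows that $T_1A_sT_s\to\mathcal R$ in operator norm. Fix any $s$ so large that the distance is less than $\epsilon/3$.

\emph{Step 3. Helical stirring.} Let $\Phi_N(x)=x+\xi(x)$, where
\begin{align*}
\xi=\frac{e^s}{\sqrt N}\Big(\alpha_1\big(\cos(Nx_3)\,e_1+\sin(Nx_3)\,e_2\big)+\alpha_2\big(\cos(Nx_1)\,e_2+\sin(Nx_1)\,e_3\big)\Big).
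\end{align*}
On the support of $\alpha_1$, the third row of $D\xi$ vanishes and the entries outside the third column are $O(N^{-1/2})$. The same holds on the support of $\alpha_2$ for the first row and column. Hence $\det(I+\theta D\xi)=1+O(N^{-1/2})$ for $0\le\theta\le1$. For large $N$, the maps $x+\theta\xi(x)$ are proper local diffeomorphisms of $\R^d$, and so are diffeomorphisms. Lemma \ref{stir} therefore applies to $\Phi_N$.

Let $\|\eta\|_{C_b^2}\le1$. Since $\xi=O(N^{-1/2})$ and $D\xi=O(N^{1/2})$, Taylor's formula gives
\begin{align*}
(\Phi_N^*\eta)_i=\eta_i+\partial_i(\xi\cdot\eta)+\xi_l\,\partial_i\xi_j\,\partial_l\eta_j+O(N^{-1/2}).
\end{align*}
On the support of $\alpha_1$, the third term is $O(N^{-1})$ unless $i=3$. For $i=3$ it equals, up to $O(N^{-1})$,
\begin{align*}
e^{2s}\alpha_1^2\Big(\cos^2(Nx_3)\,\partial_1\eta_2-\sin^2(Nx_3)\,\partial_2\eta_1+\tfrac12\sin(2Nx_3)\,(\partial_2\eta_2-\partial_1\eta_1)\Big).
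\end{align*}
This is $\frac12e^{2s}\alpha_1^2\omega_{12}(\eta)$ plus terms $h\cos(2Nx_3)$ and $h\sin(2Nx_3)$, with $h$ bounded in $C^1$. Up to $O(N^{-1})$, each of those terms is the $x_3$-derivative of a function of size $O(N^{-1})$. The computation on the support of $\alpha_2$ is the same after a cyclic permutation of the indices. Therefore
\begin{align*}
\Phi_N^*\eta-A_s\eta=r^0+\partial_jr^j,
\end{align*}
where the fields $r^0,\dots,r^d$ are supported in a fixed ball and are uniformly $O(N^{-1/2})$.

Apply $T_1$ and move the derivatives onto its Gaussian kernel. The result is $O(N^{-1/2})$ in $\X$. Since $T_s$ maps $\X$ boundedly into $C_b^2$, we conclude that $T_1\Phi_N^*T_s\to T_1A_sT_s$ in operator norm. Fix $N$ so that the distance is less than $\epsilon/3$, and apply Lemma \ref{stir} with tolerance $\epsilon/3$.
\end{proof}

\begin{theorem}\label{space}
Let $d\ge3$. For every sufficiently large $\tau$, there is a non-empty open set of rewards $g\in\mathcal G_\tau$ for which the model \eqref{model} has a feedback extremal that is not optimal. Its feedback is smooth, $\tau$-periodic and Lipschitz in $x$.
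\end{theorem}
\begin{proof}
The operator $I-\mathcal R$ is invertible. By Lemma \ref{dynamo}, choose $w$ such that $\|Q_w-\mathcal R\|\,\|(I-\mathcal R)^{-1}\|<1$. For $0\le\theta\le1$, the operator
\begin{align*}
(I-\theta T_\tau)^{-1}\big(I-\theta Q_w-(1-\theta)\mathcal R\big)=I-(I-\theta T_\tau)^{-1}\big(\theta(Q_w-T_\tau)+(1-\theta)\mathcal R\big)
\end{align*}
is then invertible. It is a compact perturbation of the identity, because $Q_w-T_\tau$ is the derivative of a compact map. At $\theta=1$ it is the derivative of $F_{g_w}$ at $0$. At $\theta=0$ it is $I-\mathcal R$, and the only eigenvalue of $\mathcal R$ in $(1,\infty)$ is the simple eigenvalue $2$. So $0$ is an isolated zero of $F_{g_w}$ with index $-1$.

Fix a small ball $\mathcal B\subset\X$ about $0$ on which $F_{g_w}$ has degree $-1$. By Lemma \ref{wp}, $F_g$ has degree $-1$ on $\mathcal B$ for all $g$ near $g_w$. By Lemma \ref{degree}, it has degree $1$ on large balls. Hence $F_g$ has a zero in $\mathcal B$ and another outside $\mathcal B$. Both give smooth, periodic, Lipschitz feedback extremals, and by Lemma \ref{degree} at most one of them is optimal.
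\end{proof}

It remains to show that Theorem \ref{plane} does not extend to extremals which depend on the past. Such an extremal can follow a different solution of \eqref{burgers} in each period. Consecutive solutions need to agree only at the point occupied by the state.

\begin{theorem}\label{past}
Let $d=2$. There are $\tau>0$ and $g\in\mathcal G_\tau$ such that, from every initial point, the model \eqref{model} has an extremal which is not optimal.
\end{theorem}
\begin{proof}
\emph{Step 1. The reward.} Take non-zero $\alpha_0,\alpha_1,\alpha_2\in C_c^\infty(\R^2)$ with $|\alpha_j|\le1$ and with disjoint supports inside a closed ball $K$. Put
\begin{gather*}
\Phi(x)=x+N^{-1/2}\big(\alpha_1\sin(Nx_1)\,e_2+\alpha_2\sin(Nx_2)\,e_1\big),\\
\eta^0=\alpha_0e_1,\qquad\eta^1=\alpha_1\cos(Nx_1)\,e_2,\qquad\eta^2=\alpha_2\cos(Nx_2)\,e_1.
\end{gather*}
As in the proof of Lemma \ref{dynamo}, Lemma \ref{stir} applies to $\Phi$ for large $N$, and $\Phi$ then maps each of the three supports onto itself. We have $\Phi^*\eta^0=\eta^0$ and, for $j=1,2$,
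\begin{align*}
N^{-1/2}\Phi^*\eta^j=\alpha_j^2\cos^2(Nx_j)\,e_j+O(N^{-1/2}).
\end{align*}
So $N^{-1/2}T_1\Phi^*\eta^j$ converges uniformly on $K$ to $\frac12T_1(\alpha_j^2e_j)$, which is a strictly positive multiple of $e_j$.

Fix $N$ so that the matrix with columns $T_1\Phi^*\eta^1(x)$ and $T_1\Phi^*\eta^2(x)$ has an inverse of norm at most $1/5$ for all $x\in K$. Note that $T_{\tau-1}\eta^j\to\eta^j$ uniformly as $\tau\downarrow1$. By Lemma \ref{stir} we can therefore choose $\tau>1$ and $w$ such that, on $K$, the matrix $M(x)$ with columns $Q_w\eta^1(x)$ and $Q_w\eta^2(x)$ satisfies
\begin{align*}
\|M(x)^{-1}\|\le\tfrac14,\qquad|Q_w\eta^0(x)|\le2.
\end{align*}
Let $g=g_w$.

\emph{Step 2. Matching at one point.} For $c\in\R^2$ with $|c|\le1$, put $\eta_c=\epsilon(\eta^0+c_1\eta^1+c_2\eta^2)$. This field vanishes outside $K$, and $|\eta_c|\le\epsilon$. Since $\mathcal N_g$ is $C^1$ and $\mathcal N_g(0)=0$,
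\begin{align*}
\epsilon^{-1}\mathcal N_g(\eta_c)(x)=Q_w\eta^0(x)+M(x)c+r_\epsilon(x,c),
\end{align*}
where $r_\epsilon$ and its derivative in $c$ tend to zero uniformly as $\epsilon\to0$. Fix $\epsilon\le m_g$ so small that both have norm at most $1$. For $x\in K$ and $|z|\le\epsilon$, the map
\begin{align*}
c\mapsto M(x)^{-1}\big(\epsilon^{-1}z-Q_w\eta^0(x)-r_\epsilon(x,c)\big)
\end{align*}
is a contraction of the closed unit disc. Its fixed point $c(x,z)$ is continuous in $(x,z)$ and satisfies $\mathcal N_g(\eta_{c(x,z)})(x)=z$.

\emph{Step 3. The extremal.} Set $p_0=0$. Suppose that $(X,p)$ has been constructed up to time $n\tau$, with $|p_{n\tau}|\le\epsilon$, and with $p_{n\tau}=0$ if $X_{n\tau}\notin K$. Let $P^n$ solve \eqref{burgers} on $[n\tau,(n+1)\tau]$, with terminal value $\eta_{c(X_{n\tau},p_{n\tau})}$ if $X_{n\tau}\in K$, and with terminal value $0$ otherwise. The field $P^n$ is $\mathcal F_{n\tau}$-measurable, and in both cases $P^n(n\tau,X_{n\tau})=p_{n\tau}$.

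On this interval, use $u_t=p_t=P^n(t,X_t)$. By Lemma \ref{wp}, this control takes values in $U$ and the state equation has a unique strong solution. The induction hypothesis holds again at time $(n+1)\tau$. The resulting process $p$ is continuous and bounded. By It\^o's formula, $dp=(p-\nabla g)dt+q\,dB$, and $q$ is square integrable on bounded intervals because the martingale part is bounded there. So we have constructed an extremal.

\emph{Step 4. Its payoff.} At its terminal time, the solution with terminal value $\eta_c$ equals $\epsilon\alpha_0e_1$ on the support of $\alpha_0$. By \eqref{mild}, it approaches its terminal value uniformly in $x$ and $c$. Hence there are a ball $O$ and $h,\delta>0$ such that, on the event $\{X_{n\tau}\in K\}$,
\begin{align*}
|P^n(t,x)|\ge\delta\quad\text{and}\quad\nabla w(t,x)=0\qquad\text{for }x\in O,\quad(n+1)\tau-h\le t\le(n+1)\tau.
\end{align*}
We may take $h<\tau$. By \eqref{visit}, $\mathbb P(X_{n\tau}\in K,\,X_t\in O)$ is bounded below for these $t$, uniformly in $n\ge1$. Now \eqref{loss} gives $J(x,u)<0$, whereas the optimal value is $0$.
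\end{proof}

\section*{Conclusions}
For non-degenerate, weakly dissipative systems controlled through the drift, the ergodic maximum principle in feedback form falls short of the HJB equation by one condition: the adjoint field must be a gradient. We have shown that this condition holds automatically in dimensions one and two, so that no concavity is needed there. From dimension three on, it can fail for an open set of rewards. Three questions remain open. Our examples use time-dependent rewards, and we do not know whether Theorem \ref{space} holds with $g$ independent of time. Theorem \ref{line} is proved only for the model \eqref{model}. For a controlled diffusion coefficient, we have not treated control sets that are not convex.

\end{document}
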